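# DIRICHLET BANDITS WITH BOUNDED PAYOFFS: THE BREAK-EVEN VALUE IS NEARLY A POSTERIOR QUANTILE

Claude

*Autonomous unpublished manuscript*

An arm produces observations in $[0,1]$ whose distribution has a Dirichlet process prior of total weight $M$. We show that its break-even value for horizon $n$ lies within $C/M$ of a quantile of the arm's unknown mean. The level of the quantile depends only on $n/M$, and is the level which is optimal for a Wiener process. The constant $C$ does not depend on the base measure, on $M$, or on $n$, and the order $1/M$ cannot be improved in such a uniform bound. The corresponding estimate holds for the Gittins index under geometric discounting. For a finite horizon and a known second arm, a simple stopping rule built on this quantile comes within an absolute constant of the maximal expected total payoff.

*AMS subject classifications.* Primary 62L05; secondary 62L15, 60G40.

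*Key words and phrases.* Dirichlet bandits, Gittins index, optimal stopping, posterior quantiles, Skorokhod embedding.

## 1. Introduction

At each of $n$ stages we choose one of two arms. Arm 2 pays a known amount $\lambda$. Successive uses of arm 1 yield $X_1,X_2,\ldots$, a sample from an unknown distribution $P$. The prior for $P$ is a Dirichlet process (Ferguson, 1973) whose parameter $\alpha$ is a measure on $[0,1]$ of total mass $M>0$. Write $\theta=\int x\,dP$ and $\mu=E\theta$. After $t$ observations the parameter is $\alpha_t=\alpha+\sum_1^t\delta_{X_i}$, its mass is $M_t=M+t$, and the posterior mean of $\theta$ is $\mu_t$.

We treat geometric discounting at the same time. The payoff at stage $t+1$ receives weight $d_t=D(t/n)$. In the *uniform case* $D=1_{[0,1)}$ and $n$ is a positive integer. In the *geometric case* $D(x)=e^{-x}$ and $n>0$. Both are optimal stopping problems (Berry and Fristedt, 1979, 1985), and the greatest possible gain over always using arm 2 is

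$$V(\alpha,\lambda)=\sup_{\tau\ge0}E\sum_{t<\tau}d_t(\mu_t-\lambda).$$

The *break-even value* $\Lambda=\Lambda_n(\alpha)$ is the least $\lambda$ for which $V=0$. Arm 1 is optimal exactly when $\lambda\le\Lambda$. In the geometric case $\Lambda$ is the Gittins index.

Clayton and Berry (1985) introduced this model and established monotonicity and stay-with-a-winner properties. Chattopadhyay (1994) extended these to two unknown arms, and Yu (2011) proved the two conjectures with which Clayton and Berry conclude. Such results do not say which arm to choose. Clayton and Berry considered an explicit answer to be out of reach except in very small problems, and asked for simple strategies that are nearly optimal. The obstacle is that the state is a measure, with no finite-dimensional reduction in general.

We show that one classical problem supplies an approximate answer for every $\alpha$ on $[0,1]$. Let $B$ be standard Brownian motion, and put

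$$\beta(r)=\sup_T\frac{E\int_0^TD(x/r)\,B\big(\tfrac{x}{1+x}\big)\,dx}{E\int_0^TD(x/r)\,dx},\qquad q(r)=\Phi(-\beta(r)).$$

The supremum is over nonzero stopping times of the process $B(x/(1+x))$, and $\Phi$ is the standard normal distribution function. Thus $\beta(r)$ is the break-even value of a Wiener process whose drift has a standard normal prior. Define the quantile

$$U=U_n(\alpha)=\inf\{\lambda:\Pr(\theta>\lambda\mid\alpha)\le q(n/M)\}.$$

Theorem 5.1 states that

$$|\Lambda_n(\alpha)-U_n(\alpha)|\le C/M \tag{1.1}$$

with an absolute constant $C$. This is the order of the largest effect that one observation can have on the posterior mean. No relation between $n$ and $M$ is assumed, and the base measure may be discrete, highly skewed or almost degenerate. Theorem 6.1 shows that, in the uniform case, a stopping rule based on $q$ loses at most an absolute constant in total over all $n$ stages.

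The Wiener problem, and the reading of its boundary as a nominal significance level, go back to Chernoff and Ray (1965) and Chernoff (1967). Chernoff and Petkau (1986) give numerical methods for it. For one-parameter exponential families, Lai (1987) showed that confidence bound rules attain the minimal Bayes regret, which is of order $(\log n)^2$, up to a factor $1+o(1)$. Diffusion approximations to Gittins indices were developed by Chang and Lai (1987), Brezzi and Lai (2002) and Yao (2006). Posterior quantiles were studied as indices by Kaufmann, Cappé and Garivier (2012), and finite-horizon indices by Lattimore (2016) and Kaufmann (2018). Russo (2021) proved that the Gittins index of a fixed normal arm differs from a posterior quantile by $o(1)$ as the discount factor tends to one, and asked about other families and uniform versions. All of this work concerns parametric models. In (1.1) the model is infinite-dimensional, and the error is bounded uniformly in the prior and the horizon.

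The main idea is to embed the martingale $\Pr(\theta>\lambda\mid\alpha_t)$ exactly in its Wiener counterpart. Its speed is nearly independent of the shape of $\alpha_t$, so the two problems differ only by small errors in their clocks and rewards. Section 2 studies the distribution of $\theta$. Section 3 gives bounds for $\Lambda$ which remain valid when normal approximation fails. The embedding is carried out in Section 4, and the two theorems are proved in Sections 5 and 6.

We now fix notation. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\lesssim$, $\asymp$, $O(\cdot)$ refer to such constants. Put
$$r=n/M,\qquad \ell=\log(1+r).$$
Both theorems are immediate when $\alpha$ is a point mass, so we exclude that case. In the proofs we halve all payoffs, so that $\alpha$ is carried by $[0,\frac12]$. Unless otherwise stated, $M$ exceeds a large absolute constant $M_0$. We need only consider $\lambda\in[-\frac12,1]$, and then $y=x-\lambda$ satisfies $|y|\le1$. With a *state* $(\alpha,\lambda)$ we associate

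$$s=M(\lambda-\mu),\qquad v=\int y^2d\alpha,\qquad \gamma=v^{-1/2}+|s|/v,$$
$$p=\Pr(\theta>\lambda),\qquad z=\Phi^{-1}(p),\qquad h=E(\theta-\lambda)^+.$$

A subscript $t$ refers to $\alpha_t$, and $E_t$ is conditional expectation after $t$ observations. We display the argument $\lambda$ when it varies. Note that $v\le M$, that $v(\lambda)=v(\mu)+s^2/M$, and that $V\le h\sum_td_t$.

## 2. The distribution of the mean

Write $P=\Gamma/|\Gamma|$, where $\Gamma$ is a gamma process with shape measure $\alpha$. Its total mass $|\Gamma|$ is gamma with shape $M$ and is independent of $P$. As in Hannum, Hollander and Langberg (1981), we work with
$$G=\int y\,d\Gamma=|\Gamma|(\theta-\lambda).$$
This variable has no atoms, and its cumulant function is $k(u)=-\int\log(1-uy)\,d\alpha$. It has mean $-s$ and variance $v$. Also $p=\Pr(G>0)$ and $Mh=EG^+$.

An observation with $X_1-\lambda=y$ adds $yW$ to $G$, where $W$ is an independent standard exponential variable. Since $Eg(G+yW)-Eg(G)=yEg'(G+yW)$ for Lipschitz $g$, we have

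$$M_1h_1-Mh=yp_1. \tag{2.1}$$

Clearly $y(p_1-p)\ge0$. We shall also use

$$p\le e^{-s^2/(4(s+v))}\ \ (s\ge0),\qquad p\ge\tfrac12\ \ (s\le-\sqrt v),\qquad Mh\le s^-+2/\gamma. \tag{2.2}$$

The first inequality follows from $k(u)\le-us+u^2v$ with $u=s/(2(s+v))$. The second is Cantelli's inequality. The third follows from the second-moment bound $EG^+\le s^-+\min(\sqrt v,v/|s|)$.

The next lemma is a saddlepoint approximation which is uniform in $\alpha$. For related Gaussian bounds on Dirichlet averages see Belomestny et al. (2023). Let $\phi=\Phi'$ and $\psi(z)=\phi(z)+z\Phi(z)$. We call a state *regular* if $\gamma$ is below a sufficiently small absolute constant.

**LEMMA 2.1.** *In a regular state,*

(i) $z=-(s/\sqrt v)(1+O(\gamma))+O(v^{-1/2})$, *and hence* $\gamma\asymp(1+|z|)/\sqrt v$;

(ii) $Mh\lesssim\sqrt v\,\psi(z)$, *and hence* $Mh\lesssim p/\gamma$ *when* $z\le C$;

(iii) $dz/d\lambda=-Mv^{-1/2}(1+O(\gamma))$;

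(iv) $z_1-z=yv^{-1/2}(1+O(\gamma))$, *where* $y=X_1-\lambda$.

**PROOF.** Suppose first that $s\ge0$. Since $k''(u)=v(1+O(u))$, the equation $k'(\rho)=0$ has a root $\rho=(s/v)(1+O(\gamma))$. Tilting the law of $G$ by $e^{\rho G}$ gives the law of $\int\tilde y\,d\Gamma$, where $\tilde y=y/(1-\rho y)$. This law has mean zero and variance $\tilde v=v(1+O(\gamma))$.

Its characteristic function is $\exp\{-\tilde vt^2/2+O(v|t|^3)\}$. Because $|\tilde y|\le2$ and the logarithm is concave, the modulus is at most $(1+4t^2)^{-\tilde v/8}$. The characteristic function therefore differs from $e^{-\tilde vt^2/2}$ by at most $Cv|t|^3(1+4t^2)^{-\tilde v/8}$. By Fourier inversion, the tilted density and distribution function are uniformly within $O(1/v)$ and $O(v^{-1/2})$, respectively, of those of $N(0,\tilde v)$.

Put $b=\rho\sqrt{\tilde v}$. Undo the tilt, using the bound on distribution functions if $b\le1$ and the bound on densities if $b>1$. If $f$ is the density of $G$, we obtain

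$$p=e^{k(\rho)+b^2/2}\,\Phi(-b)\big(1+O(v^{-1/2})\big),\qquad \frac{f(0)}p=\frac{\phi(b)}{\Phi(-b)}\,\frac{1+O(\gamma)}{\sqrt v},$$

and $EG^+\lesssim p\sqrt v/(1+b)$. Taylor's formula gives $k(\rho)+b^2/2=O(b^3/\sqrt v)$. Since $(\log\Phi)'\gtrsim1+b$ to the left of $1-b/2$, it follows that $z=-b+O((1+b^2)/\sqrt v)$. This proves (i) and (ii). The logarithmic derivative of $\phi/\Phi$ is $O(1/(1+|z|))$ for $z\le1$, so we also have

$$f(0)=\phi(z)v^{-1/2}(1+O(\gamma)). \tag{2.3}$$

For $s<0$, (i) and (2.3) follow by reflection, and (ii) follows from $Mh\le|s|+\sqrt v$.

The characteristic function $\hat f$ of $G$ satisfies $\partial_\lambda\hat f=-it(M\hat f+t\,\partial_t\hat f)$. Differentiating $p=\frac12+\frac1\pi\int_0^\infty t^{-1}\operatorname{Im}\hat f\,dt$ and integrating by parts gives $dp/d\lambda=-(M-1)f(0)$. This proves (iii).

Finally, $p_1-p=yf_1(0)$, where $f_1$ is the density of $G+yW$. Apply (2.3) to $\alpha_1$. Within distance $2/\sqrt v$ of $z_1$, the function $\phi$ varies by a factor $1+O(\gamma)$, and (iv) follows. □

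In particular, in a regular state,

$$p_1/p=1+O(\gamma),\qquad \operatorname{Var}p_1=\phi(z)^2(1+O(\gamma))/M. \tag{2.4}$$

**REMARK 2.1.** Moving $\lambda$ by $w$ changes $s$ by $Mw$ and $\sqrt v$ by at most $|w|\sqrt M$. Call the move *short* if $M|w|\le20/\gamma$. If $\gamma$ is small enough, a short move preserves regularity and changes $v$ by at most a factor 2. It changes $z$ by $O(1/(1+|z|))$, and so changes $p$ and $\gamma$ by bounded factors.

The remaining two lemmas do not require regularity.

**LEMMA 2.2.** *If $0<u\le\frac12$ and $us-4u^2v\ge4$, then for $w\ge0$,*
$$p(\lambda+w)\le2e^{-uMw/2}p(\lambda),\qquad h(\lambda+w)\le e^{-uMw}h(\lambda).$$

**PROOF.** Tilt $G$ by $e^{uG}$, and let $\tilde y=y/(1-uy)$. The tilted law has Lévy density $x^{-1}\int_{\tilde y>0}e^{-x/\tilde y}d\alpha$ for $x>0$, and a similar one for $x<0$. It is thus self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). A mode of a unimodal law lies within $\sqrt3$ standard deviations of the mean (Johnson and Rogers, 1951). So the mode is at most $-s+2uv+2\sqrt{3v}$, which is negative.

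Hence $e^{ux}f(x)$ is nonincreasing for $x>0$. This gives $\Pr(G>x)\le e^{-ux}p$ and $E(G-x)^+\le e^{-ux}Mh$. By the independence of $|\Gamma|$ and $\theta$, we have $\Pr(G>Mw/2)\ge p(\lambda+w)/2$. Jensen's inequality gives $E(G-Mw)^+\ge Mh(\lambda+w)$. □

**LEMMA 2.3.** *Let $s>0$, and let $L$ be $p_1/p$ or $h_1/h$, the denominator being positive. Then*
$$1-E\sqrt L\ge\frac{s^2}{16M(s+v)}.$$

**PROOF.** With $y=X_1-\lambda$, we have $EL=1$. Conditioning on $P$ shows that $E(Ly)\ge0$. For $u=s/(4(s+v))$, the Cauchy–Schwarz inequality gives
$$(E\sqrt L)^2\le E[L(1-uy)]\;E\frac1{1-uy}\le1-\frac{us-2u^2v}M\le1-\frac{us}{2M}.\qquad\square$$

## 3. Bounds for the break-even value

The first bound is useful when $r$ is not large.

**LEMMA 3.1.** $0\le M(\Lambda-\mu)\le\sqrt{rv}+r$, *where $v$ may be evaluated at any $\lambda$.*

**PROOF.** The first inequality is obtained by stopping after one observation. For the second, fix $\tau\ge1$ and write $\langle N\rangle=E\sum_{t<\tau}d_tN_t\big/E\sum_{t<\tau}d_t$. Since $\sum_{j>t}d_j\le nd_t$, a martingale with $N_0=0$ satisfies $\langle N\rangle^2\le\langle N^2\rangle\le n\langle\operatorname{Var}_tN_{t+1}\rangle$.

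The martingales $\mu_t$ and $w_t=v_t/M_t$ both have conditional variances at most $w_t/M^2$. Thus $\langle\mu_t-\mu\rangle$ and $\langle w\rangle-v/M$ are both at most $\sqrt{n\langle w\rangle}/M$. The second of these bounds gives $\sqrt{\langle w\rangle}\le\sqrt{v/M}+\sqrt n/M$. Substitute this in the first. □

**PROPOSITION 3.1.** *There is an absolute $\kappa>0$ with the following property. If $r\ge1$, $p\le\kappa/r$, and $us-4u^2v\ge8$ for some $u\in(0,\frac14]$, then $\Lambda\le\lambda$.*

**PROOF.** Let $R_t=us_t-4u^2v_t$. Its increments have conditional mean $R_t/M_t$ and absolute value at most $2u|y|$. Let $\zeta$ be the first $t$ with $t=\lfloor M/4\rfloor$ or $R_t<6$. Then Lemma 2.2 applies at all times $t\le\zeta$.

Given a stopping time $\tau$, put $\tau'=\tau\wedge\zeta$ and $J=E\sum_{t<\tau'}s_t/M_t$. Before $\zeta$ we have $us_t\ge6+4u^2v_t$. Hence $E\tau'/M\lesssim uJ$, and the martingale part of $R$ has variance at most $uJ$ at time $\tau'$. The drift of $R$ is positive before $\zeta$, so Markov's and Chebyshev's inequalities give

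$$\Pr(\zeta\le\tau)\lesssim uJ. \tag{3.1}$$

Put $\bar p=\kappa/r$ and $I_t=\int_\lambda^\infty(p_t(l)-\bar p)^+dl$. This is a nonnegative submartingale with $I_0=0$. For $t\le\zeta$, the inequality $h_t\le I_t+\bar pw+h_t(\lambda+w)$ and Lemma 2.2 with $w=1/(uM)$ give

$$h_t\le2I_t+2\bar p/(uM). \tag{3.2}$$

Let $l^*$ be the least $l\ge\lambda$ with $p_{t+1}(l)\le\bar p$, so that $p_{t+1}(l^*)=p_{t+1}\wedge\bar p$. Then
$$I_{t+1}-I_t\le\int_\lambda^{l^*}\big(p_{t+1}(l)-p_t(l)\big)dl=(h_{t+1}-h_t)+\big(h_t(l^*)-h_{t+1}(l^*)\big).$$
The first term has conditional mean zero. By (2.1), with $y=X_{t+1}-\lambda$,
$$M_t\big(h_t(l^*)-h_{t+1}(l^*)\big)=h_{t+1}(l^*)+(l^*-\lambda-y)\,p_{t+1}(l^*)\le h_{t+1}-y(p_t\wedge\bar p).$$
Here we used $y(p_{t+1}-p_t)\ge0$. So for $t<\zeta$, by (3.2),
$$E_tI_{t+1}-I_t\le\frac{h_t+\bar ps_t/M_t}M\le\frac{2I_t+C\bar ps_t/M_t}M.$$
Since $E\sum_{t<\tau'}I_t\le(M/4)EI_{\tau'}$, summation yields $EI_{\tau'}\lesssim\bar pJ/M$. Together with (3.1) and (3.2), this shows that $E[h_\zeta;\zeta<\tau]\lesssim\bar pJ/M$. The gain from $\tau$ is therefore at most
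$$-J/2+2nE[h_\zeta;\zeta<\tau]\le(-\tfrac12+C\kappa)J,$$
which is nonpositive for small $\kappa$. □

**COROLLARY 3.1.** *At $\lambda=\Lambda$ we have $0\le s\lesssim\sqrt{v\ell}+\ell$. If also $r\ge1$ and $s>12(4+\sqrt v)$, then $p\ge\kappa/r$.*

**PROOF.** If the second assertion failed, Proposition 3.1 with $u=1/(4+\sqrt v)$ would apply just to the left of $\Lambda$. The first assertion follows from the second and (2.2) when $r\ge1$, and from Lemma 3.1 when $r<1$. □

The next result goes in the opposite direction.

**PROPOSITION 3.2.** *Suppose $s>-1$, and let $w=10(1+1/\gamma)/M$. Then*
$$V(\alpha,\lambda)\ge Mw\big(r\,p(\lambda+w)/4-C\big).$$

**PROOF.** Primes denote values at $\lambda+w$. We may assume $p'>0$. Separating the cases $|s|\le\sqrt v$ and $|s|>\sqrt v$ shows that $s'\ge1+(|s|+\sqrt v)/2$. Since $v'\le2v+2Mw^2$, it follows that

$$(1+v')/s'\le Mw. \tag{3.3}$$

Stop at the first time $\tau$ at which $p_t'\le p'/2$. Then $\Pr(\tau=\infty)\ge p'/2$. With $\Delta_t=s'_t/M_t$ we have $\mu_t-\lambda\ge w/2-\Delta_t1\{\Delta_t>w/2\}$. The term $w/2$ contributes at least $wnp'/4$. It remains to show that

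$$E\sum_{t<\tau}\Delta_t1\{\Delta_t>w/2\}\lesssim Mw. \tag{3.4}$$

Let $\nu_t=1-E_t\sqrt{p'_{t+1}/p'_t}$. By Lemma 2.3 the sum in (3.4) is at most $16(1+Z)\sum_{t<\tau}\nu_t$, where $Z=\sup\{v'_t/s'_t:\Delta_t>w/2\}$. The process $\sqrt{p'_t}\exp\sum_{j<t}\nu_j$ is a supermartingale. So $\Pr(\sum_{t<\tau}\nu_t>x+1)\le\sqrt2e^{-x}$, and it suffices to prove $\|Z\|_2\lesssim Mw$.

Put $S=M\sup_t|\mu_t-\mu|$ and $S'=M\sup_tv'_t/M_t$. For bounded $g$ and integers $j\ge1$ we have $M^jE|\int g\,dP|^j\le E|\int g\,d\Gamma|^j$. The $j$th cumulant of $\int g\,d\Gamma$ is $(j-1)!\int g^jd\alpha$. Doob's inequality therefore gives $\|S^2\|_4+\|S'\|_4\lesssim1+v'$. Since $M\Delta_t\ge s'-S$,
$$Z\le S'\Big(\frac2{s'}+\frac{2\cdot1\{S>s'/2\}}{Mw}\Big)\le S'\Big(\frac2{s'}+\frac{8S^2}{Mw\,s'^2}\Big).$$
Now (3.3) gives $\|Z\|_2\lesssim Mw$. □

## 4. Comparison with the Wiener bandit

Put
$$\bar r=r\wedge1,\qquad a=\bar r/\sqrt\ell,\qquad \varepsilon=1/(a\sqrt v).$$
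Then $a^2\lesssim\bar r\lesssim\ell$. The quantity $a$ is the scale on which changes in $z$ matter, and $\varepsilon$ measures one step of $z$ on that scale. In this section we fix $K$ and assume

$$|s|\le K\sqrt{v\ell},\qquad p\le K/r,\qquad \varepsilon\text{ is sufficiently small}. \tag{4.1}$$

Constants, including the bound on $\varepsilon$, may depend on $K$. By Lemma 2.1, $\gamma\lesssim\varepsilon$ and $|z|\lesssim\sqrt\ell$. If $r>1$, then also $z\le C$ and $1+|z|\asymp1/a$.

We write the Wiener problem in logarithmic time. Let
$$Y(u)=z+B(1-e^{-u}),\qquad Z(u)=e^{u/2}Y(u),\qquad \omega(u)=e^uD\big((e^u-1)/r\big).$$
The gain from a stopping time $T$ is $E\int_0^T\omega Y\,du$. Its maximum $V^*(z)$ is attained, is nondecreasing in $z$, and vanishes exactly when $z\le-\beta$, where $\beta=\beta(r)$. The process $Z$ has drift $Z/2$ and unit diffusion coefficient. Moreover, $\Phi(Z(u))$ is the conditional probability that $Y(\infty)>0$.

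**LEMMA 4.1.** *We have $\sqrt\ell\lesssim\beta\le\sqrt r$. Also $V^*(-\beta+\delta)\gtrsim\sqrt\ell\,\delta^2$ for $0<\delta\le ca$.*

**PROOF.** The martingale inequality in the proof of Lemma 3.1 gives $\beta\le\sqrt r$. It gives the same bound for the problem started at any later time.

Next, sample until $e^u-1=\bar r/2$, and go on to the end if $Y$ is then positive. From $z=-c\sqrt\ell$ this gains at least $-c\bar r\sqrt\ell+(r/2)E(z+B(\bar r/3))^+$. For small $c$ this is positive for all $r$. So $\beta\gtrsim\sqrt\ell$.

The best gain available from time $u$ on, when $Y(u)=\xi$, is at most $V^*(\xi)$. Indeed, after a further sampling time $x$ the Brownian clock has advanced by $x/(e^u(e^u+x))\le x/(1+x)$. A rule for the later problem is therefore also a rule for the original one. By the martingale property its gain is unchanged, apart from a discount factor at most one.

Start from $-\beta+\delta/2$ and let $T$ be optimal. Let $S$ be the least of $T$, $\log(1+\bar r/2)$, and the exit time of $Y$ from $(-\beta,-\beta+\delta)$. Markov's and Chebyshev's inequalities give $\Pr(S<T)\lesssim ES/\delta^2$. As $\delta\le\beta/2$,
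$$0<V^*(-\beta+\delta/2)\le-c\beta\,ES+V^*(-\beta+\delta)\Pr(S<T).$$
The second assertion follows. □

We now embed $p_t$ in $\Phi(Z)$. (For another use of embedding to compare stopping problems, see Lamberton and Rogers, 2000.) Let $T_0=0$, and suppose $Z(T_t)=z_t$. Since $E_tp_{t+1}=p_t$, Skorokhod's construction gives a time $T_{t+1}$ at which $\Phi(Z)$ has the law of $p_{t+1}$. It is the exit time from a random interval with endpoints in the support of that law. Draw $X_{t+1}$ from its conditional law given $p_{t+1}$.

Let $\mathcal F_t$ be generated by $Y$ up to $T_t$ and the randomization used in the first $t$ steps. Given $\mathcal F_t$, the law of $X_{t+1}$ is $\alpha_t/M_t$. Thus an $\mathcal F$-stopping time $\tau$ is a randomized rule for the Dirichlet problem, and $T_\tau$ is one for the Wiener problem. Randomization does not increase either value.

During a step from a regular state, $|Z-z_t|\le2/\sqrt{v_t}$. From any moment in the step, its remaining duration therefore exceeds $u$ with probability at most $Ce^{-cv_tu}$. Also $\operatorname{Var}_tp_{t+1}=E_t\int_{T_t}^{T_{t+1}}\phi(Z)^2du$. With (2.4), these facts give

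$$E_t(T_{t+1}-T_t)=\frac{1+O(\gamma_t)}{M_t},\qquad E_t(T_{t+1}-T_t-u)^+\lesssim\frac{e^{-cv_tu}}{M_t}. \tag{4.2}$$

We measure the disagreement between the two problems by
$$A_t=T_t-\log\frac{M_t}M,\qquad A'_t=\log\frac{v_t}v-\log\frac{M_t}M,$$
$$\eta_t=\max_{j\le t}\Big\{\varepsilon+\gamma_j+(1+j/n)\big(|A_j|+|A'_j|\big)/\bar r\Big\}.$$
Fix a small constant $c_0$. Let $\sigma$ be the first $t$ at which $\eta_t\ge c_0$ or, in the uniform case only, $\max(t/M,e^{T_t}-1)\ge(1-\varepsilon)r$. Then $\sigma\ge1$, and all states up to and including $\sigma$ are regular. Put
$$\xi_t=Y(T_t),\qquad m_t=d_t/M,\qquad \mathcal E_t=m_t\big(\eta_t|\xi_t|+v^{-1/2}\big).$$
Let $g_t=E_tY(\infty)^+$ if $r>1$, and $g_t=|\xi_t|+a$ if $r\le1$. In either case $\xi_t^+\le g_t$. From here to the end of the section, Dirichlet gains are divided by $\sqrt v$.

**LEMMA 4.2.** *For $t<\sigma$, with integrals over $[T_t,T_{t+1}]$ and constants independent of $c_0$,*

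$$\frac{d_t(\mu_t-\lambda)}{\sqrt v}=m_t\xi_t+O(\mathcal E_t),\qquad E_t\int\omega Y=m_t\xi_t+O(\mathcal E_t), \tag{4.3}$$

$$E_t\int|\omega Y-\omega(T_t)\xi_t|\lesssim\mathcal E_t,\qquad E_t\int\omega\ge m_t/2. \tag{4.4}$$

*In both problems, the best conditional gain available after $\sigma$ is at most $Cr(\eta_\sigma\wedge1)e^{-\sigma/n}g_{\sigma-1}$.*

**PROOF.** For $t<\sigma$, both $e^{T_t}$ and $v_t/v$ equal $(M_t/M)(1+O(\eta_t))$. Also $(e^{T_t}-1)/r=t/n+O(\eta_t)$. Lemma 2.1(i) now gives the first formula in (4.3), and (4.2) gives $\omega(T_t)E_t(T_{t+1}-T_t)=m_t(1+O(\eta_t))$.

Write $\omega Y=e^{-u/2}\omega(u)Z(u)$. Replacing $Z(u)$ by $z_t$ makes an expected absolute error $O(m_t/\sqrt v)$. By (4.2), freezing $e^{-u/2}\omega(u)$ or $\omega(u)$ at $u=T_t$ makes a relative error $O(\varepsilon)$. For the smooth factors this error is $O(1/(\bar rv))=O(\varepsilon^2)$. In the uniform case the jump of $\omega$ is at distance at least $c\varepsilon\bar r$ from $T_t$, and contributes $O(e^{-c/\varepsilon})$. This proves (4.3) and (4.4).

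By the definition of $\sigma$, both $\sum_{t\ge\sigma}m_t$ and $\int_{T_\sigma}^\infty\omega$ are at most $Cr(\eta_\sigma\wedge1)e^{-\sigma/n}$. It remains to bound the gain per unit of this weight. If $r>1$, it is at most $Mh_\sigma/\sqrt v$ in the Dirichlet problem and $e^{-T_\sigma/2}\psi(z_\sigma)$ in the Wiener problem. By Lemma 2.1, both are at most $Ce^{-T_{\sigma-1}/2}\psi(z_{\sigma-1})=Cg_{\sigma-1}$. If $r\le1$, Lemma 3.1 and the first paragraph of the proof of Lemma 4.1 give the bound $C(|\xi_{\sigma-1}|+\sqrt r)\lesssim g_{\sigma-1}$. □

Near the break-even value an optimal rule may be very likely to stop almost at once. The accumulated error must therefore be bounded in proportion to the chance that the rule survives its first stretch of observations. The next lemma does this.

**LEMMA 4.3.** *Let $\tau\le\sigma$ be a stopping time, and put*
$$m=E\sum_{t<\tau}m_t,\qquad R=E\big[r(\eta_\sigma\wedge1)e^{-\sigma/n}g_{\sigma-1};\ \tau=\sigma<\infty\big].$$
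*There is a number $\pi\ge0$ such that*

$$E\sum_{t<\tau}m_t\eta_t\xi_t^++R\lesssim a\varepsilon\bar r\pi, \tag{4.5}$$

$$\bar r\pi\lesssim m+\frac1a\Big(E\sum_{t<\tau}m_t(\xi_t^--3\xi_t^+)\Big)^+. \tag{4.6}$$

**PROOF.** Let $\zeta$ be the first $t$ with $t=\sigma$, $t\ge Ma^2$, or $|z_t-z|\ge a$. Define
$$\pi=\frac{E(\tau\wedge\zeta)}{Ma^2},\qquad \chi=\frac{\tau\wedge\zeta}{Ma^2}+1\{\zeta\le\tau\}.$$
Since $Ma^2\ge\varepsilon^{-2}$, we have $\chi\le3$.

If $r>1$, let $\tilde E$ denote expectation conditional on $Y(\infty)>0$, and let $L_t=p_t$. If $r\le1$, let $\tilde E=E$ and $L_t=1$. The new measure has density $L_t/L_0$ on $\mathcal F_t$, and $rL_0\lesssim\bar r$. For $t\le\zeta$ this density is bounded above and below, because $|z_t-z|\le2a$ and $a(1+|z|)\lesssim1$.

*Martingale parts.* By (2.4) and (4.2), under $\tilde E$ and before $\sigma$, the increments of $A$ and $A'$ have conditional mean $O(\gamma_t/M_t)$. Their conditional second moments are $O(1/(M_tv_t))=O(M/(vM_t^2))$. For $A'$ this uses $\log(v_{t+1}/v_t)=\log(1+y^2/v_t)$.

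Let $N_t$ be the largest absolute value of their martingale parts up to time $t\wedge\tau$. For $k\ge1$, Doob's inequality gives
$$\tilde EN^2_{\lceil kn\rceil}\lesssim v^{-1}\tilde E\min(\tau/M,\,kr,\,1)\lesssim k\bar r\,\tilde E\chi/v.$$
Hence $N=\sup_te^{-t/(8n)}N_t/\bar r$ satisfies

$$\tilde EN^2\lesssim\varepsilon^2\tilde E\chi. \tag{4.7}$$

*Survival.* We claim that $\tilde E\chi\lesssim\pi$. On $\{\zeta\le\tau\}$ one of three things happens.

- We have $\zeta\gtrsim Ma^2$. This has probability $O(\pi)$ by Markov's inequality.
- We have $|z_\zeta-z|\ge a$. Then $|p_\zeta-p|\gtrsim a\phi(z)$, which has probability $O(\pi)$ by (2.4) and Chebyshev's inequality.
- We have $\eta_\zeta\ge c_0$. Up to $\zeta$, $\gamma_t\lesssim\varepsilon$ and $t\lesssim n$, and the accumulated drifts of $A,A'$ are $O(\varepsilon\bar r)$. So $N\gtrsim1$, which has probability $O(\varepsilon^2\tilde E\chi)$ by (4.7).

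The claim follows because $\varepsilon$ is small.

*Drifts.* For $t<\sigma$ we have $\gamma_t\lesssim(e^{-T_t/2}+|\xi_t|)/\sqrt v$. We shall find $H\ge1$ with $\tilde E[H^2\mid\mathcal F_{\tau\wedge\zeta}]\lesssim1$ such that, for $t<\sigma$,

$$\gamma_t\lesssim\varepsilon H\Big(1+\frac tn\Big),\qquad \frac{g_t}{L_t}\lesssim aH\Big(1+\frac tn\Big),\qquad \sum_{j\le t}\frac{\gamma_j}{M_j}\lesssim\varepsilon\bar rH\Big(1+\frac tn\Big)^2. \tag{4.8}$$

If $r\le1$, take $H=1+\sup_{t<\sigma}|\xi_t|/(a(1+t/n))$. Then (4.8) is immediate. The moment bound holds because $|\xi_t|\lesssim a$ up to $\zeta$, and the Brownian clock at $T_t$ is at most $Ca^2(1+t/n)$.

If $r>1$, take
$$H=1+\frac{Y(\infty)}a+\sup_t\frac{g_t}{ap_t}+a\sup_te^{T_t/4}\big(|\xi_t|-Y(\infty)\big)^+.$$
Then $\gamma_t\lesssim\varepsilon H(a^2+(M/M_t)^{1/4})$. Since $a^2\log(1+t/M)\lesssim1+t/n$, (4.8) follows.

To check the moment bound, note that for $t\le\zeta$ we have $z_t\le C$ and $1+|z_t|\asymp1/a$. Under the new measure and given $\mathcal F_t$, the variable $e^{T_t/2}Y(\infty)$ is $N(z_t,1)$ conditioned to be positive. So $Y(\infty)$ has conditional second moment $O(a^2)$. The ratio $g_t/p_t$ is the martingale $\tilde E[Y(\infty)\mid\mathcal F_t]$, and Doob's inequality controls its supremum. Given $Y(\infty)$ as well, the remaining path is a Brownian bridge. For $u\ge T_t$,
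$$|Y(u)|\le Y(\infty)+e^{-(u-T_t)}|\xi_t|+|B^\circ(e^{-u})|,$$
where $B^\circ$ is a centered bridge of length at most one. The variable $\sup_xx^{-1/4}|B^\circ(x)|$ has a bounded second moment, and $e^{T_t/4}|\xi_t|\le|z_t|\lesssim1/a$. This controls the last term of $H$.

*Conclusion.* By (4.8), $\eta_t\lesssim(1+t/n)^3(\varepsilon H+N_t/\bar r)$ for $t\le\tau$. Also $\sum_{t<\tau}e^{-t/(2n)}/n\lesssim\chi$. On $\{\tau=\sigma\}$ we have $\chi\ge1$ and $L_\sigma\asymp L_{\sigma-1}$. After the change of measure, the left side of (4.5) is therefore at most
$$CrL_0\,a\,\tilde E[\chi H(\varepsilon H+N)]\lesssim\bar ra\varepsilon\pi.$$
The last step uses the $\mathcal F_{\tau\wedge\zeta}$-measurability of $\chi$, the bound (4.7), and the Cauchy–Schwarz inequality.

Since $m\gtrsim a^2\pi$, (4.6) holds when $r$ is bounded. For large $r$ we have $\xi_t^-\gtrsim1/a$ before $\zeta$, so $E\sum_{t<\tau}m_t\xi_t^-\gtrsim a\pi$. For any $b>0$,
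$$\xi_t^+\le ba+\frac{(\xi_t^+)^2}{ba}\le ba+\frac{L_t(g_t/L_t)^2}{ba}.$$
The calculation just made then gives $E\sum_{t<\tau}m_t\xi_t^+\le bam+Ca\pi/b$. Taking $b$ to be a large constant proves (4.6). □

**PROPOSITION 4.1.** *There is a constant $C_K$ such that, under* (4.1):

(i) *if $\lambda=\Lambda$, then $z\ge-\beta-C_K/\sqrt v$;*

(ii) *if $z\ge-\beta+C_K/\sqrt v$, then $\Lambda\ge\lambda-C_K/M$.*

**PROOF.** In case (i), let $\tau^*\ge1$ be an optimal Dirichlet rule, and put $\vartheta=0$. In case (ii), let $T$ be an optimal Wiener rule, and put $\tau^*=\min\{t:T_t\ge T\}$ and $\vartheta=\sqrt\ell/v$. In both cases apply Lemma 4.3 to $\tau=\tau^*\wedge\sigma$.

In case (ii) we must account for the interval from $T\wedge T_\sigma$ to $T_\tau$. By (4.4) we may freeze the integrand there, at a cost $O(E\sum_{t<\tau}\mathcal E_t)$. The remaining duration of step $t$ has conditional mean $O(1/v_t)$. The frozen integral thus has expected absolute value at most
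$$Cv^{-1}E\sup_ue^{-u}\omega(u)|Y(u)|\lesssim(|z|+\sqrt{\bar r})/v\lesssim\vartheta.$$

The conditional gain still to come from an optimal rule is nonnegative at every time. By summation by parts, its total gain stays nonnegative when the rewards of step $t$ are multiplied by nondecreasing adapted weights $W_t\in[0,1]$. We use $W_t=1$ and $W_t=\eta_{t\wedge\sigma}\wedge1$. Choose $c_0$ so that the terms $O(\eta_t|\xi_t|)$ are at most $|\xi_t|/2$ in total. Then Lemma 4.2 gives, in both cases,

$$E\sum_{t<\tau}m_tW_t(\xi_t^--3\xi_t^+)\lesssim m/\sqrt v+R+\vartheta. \tag{4.9}$$

Recall that $a\varepsilon=v^{-1/2}$. With $W_t=1$, (4.5), (4.6) and (4.9) give $\bar r\pi\lesssim m+\varepsilon\bar r\pi+\vartheta/a$. Hence $\bar r\pi\lesssim m+\vartheta/a$. With the other choice of weights, (4.5) and (4.9) now give
$$E\sum_{t<\tau}\mathcal E_t+R\lesssim m/\sqrt v+\vartheta.$$

In case (i), the Dirichlet gain from $\tau^*$ is zero. By Lemma 4.2, the Wiener gain from $T_\tau$ is at least $-Cm/\sqrt v$. It is also at most $(z+\beta)E\int_0^{T_\tau}\omega$, and $E\int_0^{T_\tau}\omega\ge m/2>0$. This proves (i).

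In case (ii), the Dirichlet gain from $\tau$ is at least $V^*(z)-C\vartheta-Cm/\sqrt v$. By Lemma 4.1, $V^*(z)\ge cC_K^2\vartheta>C\vartheta$, provided that $C_K$ is large and then $\varepsilon$ is small. Thus $E\sum_{t<\tau}d_t(\mu_t-\lambda+C/M)>0$, which proves (ii). □

## 5. The break-even value as a quantile

Constants are again absolute. We first treat the states covered by Section 4.

**LEMMA 5.1.** *There is an $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ at $\lambda=\Lambda$, then*

$$|\Lambda-U|\lesssim1/M\qquad\text{and}\qquad V(\alpha,U)\lesssim1. \tag{5.1}$$

*Moreover, $q(r)\asymp1/(1+r)$ for all $r>0$.*

**PROOF.** At $\Lambda$, Corollary 3.1 gives $s\lesssim\sqrt{v\ell}$, and so $\gamma\lesssim\varepsilon$. Since $V(\alpha,\Lambda)=0$, Proposition 3.2 and Remark 2.1 give $p(\Lambda)\lesssim1/r$. Hence there is an absolute $K$ such that, for small $\varepsilon_0$, (4.1) holds both at $\Lambda$ and at $\Lambda+2C_K/M$. Proposition 4.1 gives
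$$z(\Lambda)\ge-\beta-C/\sqrt v,\qquad z(\Lambda+2C_K/M)\le-\beta+C/\sqrt v.$$
By Lemma 2.1(iii), $z$ crosses $-\beta$ within $C/M$ of $\Lambda$. The crossing point is $U$. We take $\varepsilon_0$ so small that all these moves have length at most $1/(M\gamma)$.

At $\lambda_1=\Lambda-1/(M\gamma)$, Lemma 2.1(ii) and Remark 2.1 give $V(\alpha,\lambda_1)\lesssim nh(\lambda_1)\lesssim1/\gamma$. The function $V$ is convex in $\lambda$ and vanishes at $\Lambda$. Therefore $V(\alpha,U)\lesssim1$.

For the last assertion, fix $r$ and let $M,n\to\infty$ with $\alpha=M(\delta_0+\delta_{1/2})/2$. Then $v\ge M/16$, so the preceding argument applies. It gives $q(r)=p(U)\asymp p(\Lambda)\lesssim1/r$. For large $r$ this forces $s>12(4+\sqrt v)$ at $\Lambda$, and Corollary 3.1 gives $q(r)\gtrsim1/r$. For bounded $r$, use $0\le\beta\le\sqrt r$. □

When $r$ is large and $\varepsilon$ is not small, the upper tail of $\theta$ is steep. A constant factor in the level then moves the quantile by only $O(1/M)$, and the bounds of Section 3 suffice.

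**LEMMA 5.2.** *Fix $K$, and let constants depend on it. Suppose that $r$ is sufficiently large, $v\le K\ell$, and $p\le K/r$. Then $v\lesssim1+|s|$. There are constants $u\in(0,\frac14]$ and $C$ such that $us(l)-4u^2v(l)\ge8$ for $\lambda+C/M\le l\le1$. Consequently,*

$$p(\lambda+w)\lesssim e^{-uMw/2}/r\qquad(w\ge0). \tag{5.2}$$

**PROOF.** We have $z^2\gtrsim\ell$. In a regular state $z^2\lesssim\gamma^2v\lesssim\gamma^2\ell$. So $\gamma\gtrsim1$ whether or not the state is regular, which means $v\lesssim1+|s|$. By (2.2), $s\ge-\sqrt v$, and thus $s\ge-C$.

For a small constant $u\le1/16$ we now have $us-4u^2v\ge-C$. The derivative of this expression in $\lambda$ is $uM-8u^2s\ge uM/2$. This proves the second assertion, and (5.2) follows from Lemma 2.2. □

**THEOREM 5.1.** *There is an absolute constant $C$ such that, for every measure $\alpha$ on $[0,1]$ of finite mass $M>0$ and every $n$, in both the uniform and the geometric case,*
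$$|\Lambda_n(\alpha)-U_n(\alpha)|\le C/M\qquad\text{and}\qquad V(\alpha,U_n(\alpha))\le C.$$

**PROOF.** If $M\le M_0$, the first inequality is trivial, and $V(\alpha,U)\le(n+1)q(r)\lesssim1$. So let $M>M_0$, and evaluate $s,v,\gamma$ at $\Lambda$. By Lemma 5.1 we may assume $a^2v\lesssim1$. There are two cases.

In case (i), $r$ exceeds a large constant, and so $v\lesssim\ell$. Let $w=10(1+1/\gamma)/M$, and note that $Mw\lesssim1+\sqrt v$. Then $v(\Lambda+w)\lesssim\ell$, and Proposition 3.2 gives $p(\Lambda+w)\lesssim1/r$. Thus Lemma 5.2 applies at $\Lambda+w$. It gives
$$v\le v(\Lambda+w)\lesssim1+s+Mw\lesssim1+s+\sqrt v.$$
Hence $1/\gamma=v/(s+\sqrt v)\lesssim1$, and so $w\lesssim1/M$. Since $q(r)\gtrsim1/r$, (5.2) gives $U\le\Lambda+C/M$.

If $U\ge\Lambda$ we are done. Otherwise $v(U)\le2v$. This is clear if $U\ge\mu$. If $U<\mu$, it follows from $s(U)^2\le v(U)$, which is a consequence of (2.2). As $p(U)\lesssim1/r$, Lemma 5.2 applies at $U$. The hypotheses of Proposition 3.1 then hold at $U+C/M$, so $\Lambda\le U+C/M$. Integrating (5.2) gives $h(U)\lesssim1/n$, and hence $V(\alpha,U)\lesssim1$.

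In case (ii), $r$ is bounded, and so $rv\lesssim1$. Lemma 3.1 gives $|\Lambda-\mu|\lesssim1/M$. Also $\beta\le\sqrt r\lesssim v(\mu)^{-1/2}$. If $v(\mu)$ exceeds a large constant, Lemma 2.1(i) and (iii) at $\lambda=\mu$ give $|U-\mu|\lesssim1/M$. Otherwise $\operatorname{Var}\theta\le v(\mu)/M^2\lesssim M^{-2}$ and $c\le q(r)\le\frac12$, so Chebyshev's inequality gives the same conclusion. Finally, $V(\alpha,U)\le(n+1)(\Lambda-U)^+\lesssim1$. □

With independent arms and geometric discounting, an arm is optimal exactly when its Gittins index is maximal (Gittins and Jones, 1974; Berry and Fristedt, 1985, Chapter 6). The theorem therefore has a consequence for any number of unknown arms.

**COROLLARY 5.1.** *Consider $k$ independent Dirichlet arms on $[0,1]$ with geometric discounting. Let arm $i$ have parameter $\alpha^{(i)}$ and mass $M^{(i)}$. If*
$$U_n(\alpha^{(i)})-U_n(\alpha^{(j)})>C/M^{(i)}+C/M^{(j)},$$
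*then arm $j$ is not optimal. If this holds for every $j\ne i$, then arm $i$ is the only optimal arm.*

**EXAMPLE 5.1.** No level depending only on $n$ and $M$ gives a uniform error $o(1/M)$. Take the uniform case with $n=1$, so that $\Lambda=\mu$. For $\alpha=M(2\delta_0+\delta_1)/3$, the law of $\theta$ is beta$(M/3,2M/3)$, with median $\mu-1/(9M)+o(1/M)$. For the reflected measure the median is $\mu+1/(9M)+o(1/M)$. A level $q\ge\frac12$ therefore errs by at least $(1+o(1))/(9M)$ for the first measure, and a level $q\le\frac12$ does so for the second. □

## 6. A nearly optimal strategy

We return to one unknown arm and the uniform case. Write $n_t=n-t$ and $q_t=q(n_t/M_t)$, with $q(0)=\frac12$. Use arm 1 until the first time $\tau^\circ$ at which

$$\Pr(\theta>\lambda\mid\alpha_t)\le q_t\qquad\text{or}\qquad n_t\,E[(\theta-\lambda)^+\mid\alpha_t]\le1, \tag{6.1}$$

and use arm 2 from then on. The first condition is the optimal rule for the Wiener process. The second says that even learning $P$ would offer an expected gain of at most one unit over arm 2.

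**THEOREM 6.1.** *There is an absolute constant $C$ such that, for every nonnull finite measure $\alpha$ on $[0,1]$, every real $\lambda$, and every horizon $n$, the expected sum of the $n$ payoffs under* (6.1) *is within $C$ of the maximum.*

**PROOF.** The result is immediate if $\lambda\notin[0,1]$. After halving payoffs, the threshold 1 in (6.1) becomes $\frac12$. Let $V_t$ be the value for $\alpha_t$ and horizon $n_t$, and let $\rho_t=V_t-(\mu_t-\lambda)-E_tV_{t+1}$. The loss is
$$EV_{\tau^\circ}+E\sum_{t<\tau^\circ}\rho_t.$$
Theorem 5.1 and the inequality $V_t\le n_th_t$ give $V_{\tau^\circ}\lesssim1$.

We have $\rho_t=0$ unless $V_t=0$ and $s_t>0$, and in that event $\rho_t\le s_t/M_t$. Call such a time $t<\tau^\circ$ *late*. Late times with $M_t\le M_0$ contribute $O(1)$. We split the others according as $\gamma_t\le c_*$ or $\gamma_t>c_*$, where $c_*$ is a small constant.

*Late times with $\gamma_t\le c_*$.* Put $\beta_t=\beta(n_t/M_t)$ and $\bar\gamma_t=(1+\beta_t)/\sqrt{v_t}$. Since $\beta$ is nondecreasing, $\bar\gamma_t$ is nonincreasing in $t$ and $q_t$ is nondecreasing. At a late time, Theorem 5.1 places the current quantile in $(\lambda,\lambda+C/M_t]$. Lemma 2.1 then gives $0<z_t+\beta_t\lesssim v_t^{-1/2}$. Hence

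$$\gamma_t\asymp\bar\gamma_t,\qquad 0<p_t/q_t-1\lesssim\bar\gamma_t. \tag{6.2}$$

Fix a dyadic number $\delta\lesssim c_*$. The times $t<\tau^\circ$ with $\delta/2<\bar\gamma_t\le\delta$ form an interval between two stopping times. Throughout this interval,

$$p_{t+1}/q_t-1\ge-C_1\delta \tag{6.3}$$

for a constant $C_1$. Indeed, if $s_t<-2\sqrt{v_t}$, then $p_{t+1}\ge\frac12\ge q_t$ by (2.2). Otherwise $p_t>q_t$ and (2.2) give $\gamma_t\lesssim\delta$, and (2.4) applies.

Let $g(x)=-\delta e^{-x/\delta}$, and put $\Psi_t=g\big((p_t/q_t-1)\vee(-C_1\delta)\big)$. The function $g$ is increasing and concave. By (6.3), $\Psi$ is a supermartingale on the interval, and its range has length $O(\delta)$. At a late time of the present kind, (2.4) and (6.2) give
$$\Psi_t-E_t\Psi_{t+1}\gtrsim\frac{\operatorname{Var}_t(p_{t+1}/q_t)}\delta\gtrsim\frac{(1+|z_t|)^2}{\delta M_t}\gtrsim\frac{s_t}{M_t}.$$
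These times therefore contribute $O(\delta)$. The sum over dyadic $\delta$ is $O(1)$.

*Late times with $\gamma_t>c_*$.* Let $\nu_t=1-E_t\sqrt{h_{t+1}/h_t}$. If $s_t>0$ and $\gamma_t>c_*$, then either $s_t\ge c_*v_t/2$, or else $s_t\le v_t\le4/c_*^2$. So by Lemma 2.3,

$$\frac{s_t}{M_t}\lesssim\nu_t+\frac{v_t}{M_t}1\{v_t\le4/c_*^2\}. \tag{6.4}$$

The last term has expected sum $O(1)$, because $v_t$ has increments in $[0,1]$ with conditional mean $v_t/M_t$.

We claim that

$$V=0,\quad s>0,\quad\gamma>c_*\quad\Longrightarrow\quad nh\lesssim1. \tag{6.5}$$

Assume $h>0$. Sample arm 1 until the first time $\zeta$ at which $h_t\le h/2$, $t=\lfloor n/2\rfloor$, or $\gamma_t\le c_*$, and then proceed optimally. The supermartingale $\sqrt{h_t/h}$ shows that $E\sum_{t<\zeta}\nu_t\le\sqrt2$. By (6.4), the gain before $\zeta$ is at least $-C$.

One step cannot carry $\gamma$ from above $c_*$ to below $c_*/2$. So (2.2) gives $h_\zeta\le(\mu_\zeta-\lambda)^++C/M_\zeta$. We deduce that
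$$V_\zeta\ge cnh_\zeta-C\qquad\text{on }\{h_\zeta>h/2\}.$$
If $\zeta=\lfloor n/2\rfloor$ or $s_\zeta\le-1$, this follows from $V_\zeta\ge(n/2)(\mu_\zeta-\lambda)^+$. In the remaining case the state is regular, with $\gamma_\zeta\asymp1$ and $s_\zeta>-1$. Proposition 3.2, Remark 2.1 and Lemma 2.1(ii) then give $V_\zeta\ge cnp_\zeta/M_\zeta-C\ge cnh_\zeta-C$. Since $E[h_\zeta;h_\zeta>h/2]\ge h/2$, we obtain $0=V\ge cnh-C$. This is (6.5).

At the late times under consideration we thus have $\frac12<n_th_t\le C$. Let $g(x)=x/(1+x)$. Then $g(n_th_t)$ is a bounded supermartingale. For $\frac12\le x\le C$ and $x'\ge0$,
$$g(x)+g'(x)(x'-x)-g(x')\gtrsim(\sqrt{x'}-\sqrt x)^2.$$
So at each of these times the supermartingale has conditional decrement at least $c\nu_t$. The expected sum of the corresponding $\nu_t$ is $O(1)$, and (6.4) completes the proof. □

**REMARK.** We have not evaluated the constants, and those given by these proofs are large. By rescaling, both theorems apply to any bounded interval of payoffs, with the constants and the threshold in (6.1) multiplied by its length. They do not cover unbounded base measures, or several unknown arms with a finite horizon.
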